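# Nonlinear population Monte Carlo on long data records: noise-induced tempering and a square-root threshold for the number of particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear population Monte Carlo (NPMC) estimates the parameters of a state-space model by iterating an importance sampler whose weights are computed by a particle filter and then clipped. It is known to be consistent when the number $M$ of samples grows while the data and the number $N$ of particles stay fixed. We ask what the algorithm computes when the number $R$ of observations is large, $N$ is much smaller than $R$, and $M$ is only polynomial in $R$. In this regime unclipped weights collapse onto one sample, whatever the proposal. For smooth, strongly mixing models we prove that clipping turns the noise of the filter into a temperature. Started from the prior, NPMC follows an explicit annealing path towards the posterior built from the *geometric* mean of the likelihood estimate. It recovers the true posterior when $N\gg\sqrt R$, and this threshold is sharp. The proof rests on a strong Gaussian approximation of the log-likelihood estimate that holds for $N=R^a$ with any $0<a<1$.

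*Keywords:* Population Monte Carlo; weight clipping; particle filters; tempering; state-space models.

## 1. Introduction

The likelihood of a state-space model is rarely available in closed form, but a particle filter estimates it without bias. The estimate can replace the likelihood in a Metropolis–Hastings chain [1] or an importance sampler [2] without changing the target. This property is called *exact approximation*. Its cost grows exponentially with the variance of the log-likelihood estimate, which is of order $R/N$ for $R$ observations and $N$ particles. The standard advice is therefore to take $N$ proportional to $R$ [2–4].

The NPMC algorithm of Koblents and Míguez [5] draws $M$ parameter values, flattens the $M_c$ largest importance weights (IWs), fits a Gaussian proposal to the result, and repeats. Míguez, Mariño and Vázquez [6] proved that it has the exact approximation property, with almost sure error $O(M^{-1/2+\epsilon})$. Their simulations also show an error that is remarkably insensitive to $N$. The theorem of [6] does not account for this observation, because

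- it concerns one iteration and treats clipping as a perturbation, and
- its constants can grow exponentially with $R$.

In this paper we analyse the whole algorithm as $R\to\infty$, with $R^\epsilon\le N\le R^{1-\epsilon}$ and polynomially many samples. Let $p_0$ be the prior, $\ell^N$ the likelihood estimate and $\sigma^2$ the variance of $\log\ell^N$ near the posterior mode. We prove that, for large $k$, the output of iteration $k$ approximates the density proportional to
$$
p_0(\theta)\exp\Big\{\big(1-(1-\beta)^k\big)\,E\log\ell^N(\theta)\Big\},\qquad \beta\approx\frac{\sqrt{2\log(M/M_c)}}{\sigma}.
$$
Consequently NPMC is asymptotically exact after $K$ iterations when $N\gg\sqrt R$ and $\beta K\to\infty$. Both conditions are necessary when the noise variance has a non-vanishing gradient at the mode. Without clipping, the sampler fails throughout this range of $N$. Unbiasedness is not what makes NPMC work here: a deliberately biased likelihood estimate lowers the requirement to $N\ge R^{1/4+\epsilon}$.

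Several ideas below have antecedents. Truncation selection on a noisy trait is known in genetics to act as weak selection [7], and explicitly tempered IWs are known to perform mirror descent [8]. The function $E\log\ell^N$ is the explicit objective of the variational method of Tran, Nott and Kohn [9], whose analysis tunes the noise variance to be constant in $\theta$. It is also the objective of Park's regression method [10], which assumes asymptotically Gaussian noise. Square-root thresholds occur in simulated maximum likelihood [11] and, for random effects models, in the correlated pseudo-marginal method [12]. To our knowledge it has not been noticed that unmodified NPMC targets $E\log\ell^N$.

We derive the law of the noise from the filter itself. The lognormal limit theorem of Bérard, Del Moral and Doucet [13] requires $N\propto R$, so that $\sigma$ stays bounded. We need an error that tends to zero although $\sigma$ diverges. We obtain it by a backward expansion in $1/N$, in the spirit of weak propagation of chaos [14].

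Sections 2 and 3 describe the model and the algorithm. Section 4 contains the results and their proofs. Section 5 gives an example and Section 6 concludes.

## 2. Background and problem statement

### 2.1. State-space model

The hidden chain $x_n$ has initial law $\mathcal K_0$ and transition kernels $\mathcal K_n$, $n\ge1$. The observations $y_1,y_2,\dots$ are fixed, and $G_n(x)$ is the density of $y_n$ given $x_n=x$. The kernels and the functions $G_n$ depend on a parameter $\theta$, which has prior density $p_0$ on a compact set $\mathsf S\subset\mathbb R^d$. We write $(f,\eta)=\int f\,d\eta$. The likelihood of $y_{1:R}$ is $\ell(\theta)$ and the posterior is $\mu_{\mathbf y}\propto\ell\,p_0$.

### 2.2. The filter and its likelihood estimate

For $n\le l$, define a map on probability measures by
$$
\Gamma_{n,l}(\eta)=\frac{\eta Q_{n,l}}{(Q_{n,l}1,\eta)},\qquad Q_{n,l}=G_n\mathcal K_{n+1}\cdots G_{l-1}\mathcal K_l,
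$$
with $Q_{n,n}$ the identity. The predictive laws are $\xi_1=\mathcal K_0\mathcal K_1$ and $\xi_n=\Gamma_{1,n}(\xi_1)$.

Let $\eta^N$ denote the empirical measure of $N$ independent draws from $\eta$. The bootstrap filter with multinomial resampling sets $\hat\xi_1=\xi_1^N$ and $\hat\xi_{n+1}=\Gamma_{n,n+1}(\hat\xi_n)^N$. It returns $\ell^N(\theta)=\prod_{n=1}^R(G_n,\hat\xi_n)$.

Let $h_n=Q_{n,R}G_R$ be the density of $y_{n:R}$ given $x_n$. The asymptotic variance per observation is
$$
v(\theta)=\frac1R\sum_{n=1}^R\frac{\operatorname{Var}_{\xi_n}(h_n)}{(h_n,\xi_n)^2}.
$$

### 2.3. Problem statement

All limits are taken as $R\to\infty$. A random probability measure $\hat\mu$ is *asymptotically exact* if $(f,\hat\mu)-(f,\mu_{\mathbf y})\to0$ in probability for every deterministic sequence of measurable functions $f=f_R$ with $|f|\le1$. Since $f$ may depend on $R$, the posterior must be right on its own shrinking scale. Our goal is to identify the output of NPMC and decide when it has this property.

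## 3. Algorithm

We use the algorithm of [6]. Set $q_0=p_0$. For $k=0,\dots,K$:

1. Draw $\theta^1,\dots,\theta^M$ independently from $q_k$.
2. Using independent filters, compute the IWs $\ell^N(\theta^i)p_0(\theta^i)/q_k(\theta^i)$.
3. Lower every IW that exceeds the $M_c$-th largest to that value, and normalise. Call the resulting weighted empirical measure $\mu_k^M$.
4. Let $q_{k+1}$ be the Gaussian law with the mean and covariance of $\mu_k^M$.

## 4. Analysis

### 4.1. Notation

Positive constants $c,C$ do not depend on $R$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/R$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. The hazard rate $\kappa=\phi/\bar\Phi$ is increasing and 1-Lipschitz, and $x\le\kappa(x)\le x_++1$.

We use complex functionals of $\theta$, of a frequency $|t|\le\log^2R$, and of one or two probability measures. Derivatives in a measure are taken along differences of probability measures. For all our functionals they are given by bounded measurable kernels, since every operation below preserves this property.

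We write $F=\mathcal O(a)$ if each mixed derivative of $F$, including $F$ itself, is uniformly bounded by $a(\log R)^C$. Here $C$ may depend on the order of the derivative but not on time indices. We write $F=\mathcal O'(a)$ if the same holds for the derivatives that involve a measure at least once.

We also use the Landau–Kolmogorov inequality on a cube of fixed size:
$$
\|f\|_{C^i}\le C\|f\|_\infty^{1-i/j}\|f\|_{C^j}^{i/j},\qquad 0<i<j.\tag{1}
$$

### 4.2. Assumptions and preliminary results

**Assumption 1.** The kernels $\mathcal K_n$ have densities with respect to a fixed probability measure. The logarithms of these densities and of $G_n$ are smooth in $\theta\in\mathbb R^d$. These logarithms and each of their $\theta$-derivatives are bounded uniformly in $n$, $\theta$ and the states.

**Assumption 2.** On $\mathsf S$, $R^{-1}\log\ell$ converges pointwise to a function with a unique maximiser $\theta_*$. This point is interior, and the Hessian $-J$ of the limit at $\theta_*$ is negative definite. The prior density is bounded, and it is continuous and positive at $\theta_*$. Finally, $\liminf_R\inf_{\mathsf S}v>0$.

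**Assumption 3.** For some $\epsilon>0$,
$$
R^\epsilon\le N\le R^{1-\epsilon},\qquad R^\epsilon\sqrt{R/N}\le M_c\le R^{-\epsilon}M,\qquad M,K\le R^{1/\epsilon}.
$$

**Remark 1.** Assumption 1 is the usual strong mixing condition together with smoothness. It is enough to check it near $\mathsf S$, because one can multiply the logarithms by a cutoff and renormalise the kernels. Assumption 3 admits the rule $M_c=\lfloor\sqrt M\rfloor$ allowed in [6], for example with $M=R$.

**Lemma 1.** *Under Assumption 1, if $E_l=\mathcal O(a)$ then*
$$
E_l\circ\Gamma_{n,l}=\mathcal O(a)\qquad\text{and}\qquad\sum_{l=n}^RE_l\circ\Gamma_{n,l}=\mathcal O'(a).
$$
*Moreover $F_n^0(\eta):=\log(h_n,\eta)$ is $\mathcal O'(1)$, and $R^{-1}\log\ell$, $v$ and each of their derivatives are bounded uniformly in $R$.*

**Proof.** Write $Q=Q_{n,l}$. Assumption 1 gives $\sup Q1\le C\inf Q1$. The kernel $\Pi(x,\cdot)=Q(x,\cdot)/Q1(x)$ is a product of $l-n$ Markov kernels with a common Doeblin constant. Hence $\|\Pi(x,\cdot)-\Pi(x',\cdot)\|_{TV}\le Ce^{-c(l-n)}$. The identity
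$$
\Gamma_{n,l}(\eta)-\Pi(x',\cdot)=\frac{\int Q1(x)\,[\Pi(x,\cdot)-\Pi(x',\cdot)]\,\eta(dx)}{(Q1,\eta)}
$$
shows that all $\eta$-derivatives of $\Gamma_{n,l}$ decay exponentially in $l-n$.

Since $|\partial_\theta^jQ|\le C(1+l-n)^jQ$, all mixed derivatives grow at most polynomially in $l-n$. Apply (1) in $\theta$, after integrating a bounded test function. It shows that every mixed derivative involving $\eta$ decays exponentially.

The difference $\Gamma_{n,l}-\Gamma_{n+1,l}$ is also exponentially small, so by (1) its $\theta$-derivatives are too. Telescoping shows that the pure $\theta$-derivatives of $\Gamma_{n,l}$ are bounded. The chain rule now gives the two displayed claims, and it introduces no logarithmic factors.

The remaining claims follow from the identities
$$
F_n^0(\eta)=\sum_{l=n}^R\log(G_l,\Gamma_{n,l}(\eta)),\qquad\log\ell=F_1^0(\xi_1),\qquad\frac{h_n(x)}{(h_n,\xi_n)}=e^{F_n^0(\delta_x)-F_n^0(\xi_n)}.\qquad\square
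$$

Call $F$ *admissible* if $F=\mathcal O'(1)$ and $\operatorname{Im}F=\mathcal O'(1/N)$.

**Lemma 2.** *Let $N\ge R^\epsilon$. For each admissible $F$ there is a functional $\mathcal AF=\mathcal O(1/N)$ such that*
$$
E\,e^{\mathrm itF(\eta^N)}=e^{\mathrm it(F+\mathcal AF)(\eta)},
$$
*and $\mathcal AF(\eta)=EF(\eta^N)-F(\eta)$ at $t=0$. If $F,\tilde F$ are admissible and $F-\tilde F=\mathcal O'(a)$, then $\mathcal AF-\mathcal A\tilde F=\mathcal O(a/N)$.*

**Proof.** We first prove a version of the classical estimate for Bernstein polynomials:
$$
\Psi=\mathcal O(a)\quad\Longrightarrow\quad E\Psi(\eta^N)-\Psi(\eta)=\mathcal O(a/N).\tag{2}
$$
Pass from $\eta$ to $\eta^N$ by adding the terms $(\delta_{X_i}-\eta)/N$ one at a time. At each step the first-order Taylor term has conditional mean zero, and the remainder is at most $aN^{-2}(\log R)^C$. This bounds the difference in (2) and its derivatives in any other parameter.

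Next take directions $\nu_i=\delta_{x_i}-\delta_{x_i'}$ for $i\le j$; general directions are mixtures of these. Differentiating the product measure $\eta^{\otimes N}$ shows that the $j$-th derivative of $E\Psi(\eta^N)$ equals
$$
\frac{N(N-1)\cdots(N-j+1)}{N^j}\,E\int_{[0,1]^j}D^j\Psi(\eta^N_s)[\nu_1,\dots,\nu_j]\,ds .
$$
Here $\eta_s^N$ is $\eta^N$ with its $i$-th atom replaced by $s_i\delta_{x_i}+(1-s_i)\delta_{x_i'}$ for $i\le j$. It lies within $2j/N$ of $\eta^N$. The bound already proved, applied to $D^j\Psi$, therefore gives (2).

Now let $\Delta=F(\eta')-F(\eta)$ and $\Psi(\eta',\eta)=\int_0^\Delta e^{\mathrm itx}dx$. Admissibility gives $\Delta=\mathcal O(1)$ and $t\operatorname{Im}\Delta\to0$, so $\Psi=\mathcal O(1)$. Also $\Psi(\eta,\eta)=0$. Apply (2) in the first argument and restrict to the diagonal to get $\bar\Psi(\eta):=E\Psi(\eta^N,\eta)=\mathcal O(1/N)$. The required functional is
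$$
\mathcal AF=\frac{\log(1+\mathrm it\bar\Psi)}{\mathrm it}=\int_0^{\bar\Psi}\frac{dx}{1+\mathrm itx}.
$$
Replacing $F$ by $\tilde F$ changes $\Psi$ by $\mathcal O(a)$. By (2), it changes $\bar\Psi$ and $\mathcal AF$ by $\mathcal O(a/N)$. $\square$

### 4.3. The law of the likelihood estimate

**Theorem 1.** *Let Assumption 1 hold, let $\liminf_R\inf_{\mathsf S}v>0$, and let $R^\epsilon\le N\le R^{1-\epsilon}$. For every $A>0$ there are smooth real functions $m(\theta)$ and $\sigma^2(\theta)$ with the following properties, uniformly in $\theta$.*

*(i) $m=E\log\ell^N+o(1)$. For every $\delta>0$, the functions*
$$
m-\log\ell+\frac{Rv}{2N}\qquad\text{and}\qquad\sigma^2-\frac{Rv}{N}
$$
*and each of their derivatives are $O(RN^{-2+\delta})$.*

*(ii) For $\theta\in\mathsf S$, the filter can be coupled with a standard normal variable $Z$ so that*
$$
\Pr\Big(|\log\ell^N(\theta)-m(\theta)-\sigma(\theta)Z|>C/\sqrt{\log R}\Big)\le CR^{-A}.
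$$

**Proof.** Write $L=\log\ell^N(\theta)$.

*Step 1: the characteristic function.* Define
$$
F_n^{j+1}=F_n^0+\sum_{l=n+1}^R(\mathcal AF_l^j)\circ\Gamma_{n,l}.
$$
By Lemmas 1 and 2 and induction on $j$, each $F_n^j$ is admissible and $F_n^{j+1}-F_n^j=\mathcal O'(N^{-j-1})$. Fix $j\ge1$, depending only on $A$ and $\epsilon$, so that $RN^{-j-1}\le R^{-A-4}$. For $n<R$ the definition gives
$$
F_n^j=\log(G_n,\cdot)+(F_{n+1}^j+\mathcal AF_{n+1}^j)\circ\Gamma_{n,n+1}+e_n,\tag{3}
$$
where $e_n=(\mathcal AF_{n+1}^{j-1}-\mathcal AF_{n+1}^j)\circ\Gamma_{n,n+1}=\mathcal O(N^{-j-1})$.

Let $\chi_n(\eta)$ be the characteristic function of $\sum_{l=n}^R\log(G_l,\hat\xi_l)$ for a filter started from $\hat\xi_n=\eta$. Put $d_n=\sup_\eta|\chi_n-e^{\mathrm itF_n^j}|$, so that $d_R=0$. The Markov property and (3) give $|\chi_n-e^{\mathrm it(F_n^j-e_n)}|\le d_{n+1}$. Since $|\chi_n|\le1$,
$$
1+d_n\le(1+d_{n+1})\big(1+\sup|e^{\mathrm ite_n}-1|\big).
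$$
Thus $d_1=O(R^{-A-3})$. With $T(\theta,t)=(F_1^j+\mathcal AF_1^j)(\xi_1)$ we obtain
$$
Ee^{\mathrm itL}=e^{\mathrm itT(\theta,t)}+O(R^{-A-3}),\qquad|t|\le\log^2R.\tag{4}
$$
At $t=0$, evaluating (3) at $\hat\xi_n$, taking expectations and summing gives $EL=T(\theta,0)+o(1)$.

*Step 2: mean and variance.* We have
$$
T-\log\ell=\mathcal AF_1^j(\xi_1)+\sum_{n=2}^R\mathcal AF_n^{j-1}(\xi_n)=\sum_{n=1}^R\mathcal AF_n^0(\xi_n)+\mathcal O(RN^{-2}).
$$
For $F_n^0$ at $\xi_n$, the quantity $\bar\Psi$ of Lemma 2 equals $E(Y^{\mathrm it}-1)/(\mathrm it)$, where $Y=(h_n,\xi_n^N)/(h_n,\xi_n)$. This $Y$ is an average of $N$ independent variables of mean one, bounded away from $0$ and $\infty$. Its third and fourth central moments are $O(N^{-2})$. Taylor's formula gives
$$
\Big|\mathcal AF_n^0(\xi_n)-\tfrac12(\mathrm it-1)\operatorname{Var}Y\Big|\le N^{-2}(\log R)^C.
$$
So the remainder $T-\log\ell-(\mathrm it-1)Rv/(2N)$ is bounded by $RN^{-2}(\log R)^C$. It is also $\mathcal O(R/N)$. By (1), each of its derivatives in $(\theta,t)$ is $O(RN^{-2+\delta})$.

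Set $m=T(\theta,0)$ and $\sigma^2=-2\mathrm i\,\partial_tT(\theta,0)$. Both are real, because the construction preserves the symmetry $T(\theta,-t)=\overline{T(\theta,t)}$. This proves (i).

*Step 3: the coupling.* By Step 2,
$$
\mathrm it(T-m)=-\sigma^2t^2/2+t^3\rho(t),
$$
where $\rho$ and its derivatives are $O(\sigma^2N^{-1/2})$. Let $Z'$ be an independent standard normal variable and put $X=(L-m+Z'/\log R)/\sigma$. We invert the characteristic function of $X$, whose argument we write as $\omega=\sigma t$.

The range $|t|>\log^2R$ contributes less than every power of $1/R$, because of $Z'$. On the remaining range the error in (4) contributes $O(R^{-A-2})$. There $|t^3\rho|\le\omega^2/4$, so the frequencies $|\omega|>\log R$ are also negligible.

For $|\omega|\le\log R$, expand $\rho$, and then $\exp\{t^3\rho-t^2/(2\log^2R)\}$, to a large fixed order. Since $\sigma\ge R^c$, the remainders can be made $O(R^{-A-3})$. Hence $X$ has density
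$$
\phi(x)(1+\mathsf p(x))+O(R^{-A-2})
$$
uniformly in $x$. Here $\mathsf p$ is a polynomial of bounded degree, with coefficients $O(\sigma^{-1}R^{-c})$ and $\int\phi\,\mathsf p=0$.

Integrating over $|x|\le\log R$ shows that $\Pr(|X|>\log R)=O(R^{-A-2}\log R)$. Choose $x_0$ with $\bar\Phi(x_0)=R^{-A}$. Then
$$
\Pr(\pm X>x)=\bar\Phi(x)\big(1+O(\sigma^{-1}R^{-c})\big),\qquad0\le x\le x_0.
$$
Let $Z=\Phi^{-1}(F_X(X))$, where $F_X$ is the distribution function of $X$. Then $Z$ is standard normal, and $\sigma|X-Z|\le CR^{-c}$ whenever $|X|\le x_0$. The events $|X|>x_0$ and $|Z'|>x_0$ have probability $O(R^{-A})$, and $x_0=O(\sqrt{\log R})$. This proves (ii). $\square$

A first consequence is that no choice of proposal can rescue the unclipped sampler.

**Corollary 1.** *Let Assumptions 1–3 hold. Let $\theta^1,\dots,\theta^M\in\mathsf S$ and $c^1,\dots,c^M>0$ be chosen in any way before independent filters are run. If the weights $c^i\ell^N(\theta^i)$ are normalised without clipping, the largest tends to $1$ in probability.*

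**Proof.** Apply Theorem 1 with $A>1/\epsilon$. With probability tending to one, the log-weights equal $Y_i+o(1)$, where the $Y_i=\text{const}_i+\sigma_iZ_i$ are independent and $\sigma_i\ge R^c$. Put $Y_{-i}=\max_{j\ne i}Y_j$. The bound on $\kappa$ gives
$$
\Pr(0<Y_i-Y_{-i}\le\log^2R,\ Z_i\le\log R)\le CR^{-c}\log^3R\;\Pr(Y_i>Y_{-i}).
$$
Sum over $i$, and note that all $Z_i\le\log R$ w.o.p. With probability tending to one, the largest $Y_i$ exceeds all the others by $\log^2R$. Finally, $Me^{-\log^2R}\to0$. $\square$

### 4.4. A single iteration

From now on Assumptions 1–3 hold, and we apply Theorem 1 with $A=1+2/\epsilon$.

**Local coordinates.** Let $\hat\theta$ and $\theta_N$ maximise $\ell$ and $m$ on $\mathsf S$. By Lemma 1, Theorem 1 and (1), both $R^{-1}\log\ell$ and $R^{-1}m$ converge to the limit in Assumption 2, uniformly on $\mathsf S$ and in $C^2$ near $\theta_*$. Hence $\hat\theta$ and $\theta_N$ tend to $\theta_*$. Expanding $\nabla m(\theta_N)=0$ about $\hat\theta$ gives
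$$
\theta_N-\hat\theta=-\frac{J^{-1}\nabla v(\theta_*)}{2N}+o(1/N).\tag{5}
$$
Put $u=(RJ)^{1/2}(\theta-\theta_N)$. Then
$$
m(\theta_N)-m(\theta)\asymp|u|^2\ \text{ on }\mathsf S,\qquad m(\theta_N)-m(\theta)=(\tfrac12+o(1))|u|^2\ \text{ for }|u|=o(\sqrt R).\tag{6}
$$
Define
$$
\sigma=\sigma(\theta_N),\qquad\alpha=\frac{M_c}M,\qquad z=\sqrt{2\log(1/\alpha)},\qquad\beta=\sqrt{\frac{2N\log(M/M_c)}{R\,v(\theta_*)}}.
$$
We have $z\asymp\sqrt{\log R}$, $\beta\sigma/z\to1$, $R^{-1/2}\le\beta\le R^{-c}$ and $\beta M_c\ge R^\epsilon$. Theorem 1(i) also gives $|\sigma(\theta)-\sigma|\le C|u|/\sqrt N$.

**A harmless modification.** Condition each Gaussian proposal on Mahalanobis distance at most $\log R$ from its mean. Replace $\log\ell^N(\theta)$ by $m(\theta)+\sigma Z$ whenever the coupling of Theorem 1 fails or $|Z|>\log R$. With probability $1-O(1/R)$ these changes affect no step of the run, so we may analyse the modified algorithm. In it, surely and uniformly,
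$$
\log\ell^N(\theta)=m(\theta)+\sigma Z+o(1+|u|^2),\tag{7}
$$
where $Z$ is standard normal and independent of $\theta$.

Write a Gaussian proposal as $q(u)\propto\exp(-\frac12u^\top Pu+b^\top u)$. Call it *$(B,s)$-balanced* if
$$
B^{-1}I\preceq s^2P\preceq BI\qquad\text{and}\qquad s|b|\le B.
$$
Its samples satisfy $|u|\le Cs\log R$. If $1\le s\le R^{1/2-c}$, then (6) and (7) show that the log-IW is, up to an additive constant,
$$
W=w(u)+\sigma Z+o(1+|u|^2),\qquad w(u)=-\tfrac12|u|^2+\tfrac12u^\top Pu-b^\top u.\tag{8}
$$
All estimates below are uniform over the proposals considered, for fixed $B$.

**Conditioning on the clipping level.** By the randomised probability integral transform, we can write each $W^i$ as the same non-increasing function of a uniform variable $U^i$, with the pairs $(u^i,U^i)$ i.i.d. Let $\hat\alpha$ be the $M_c$-th smallest $U^i$, and let $\tau$ be the corresponding log-IW. The clipped weights are proportional to $\hat w^i=\min(1,e^{W^i-\tau})$.

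Binomial tail bounds give $|\hat\alpha/\alpha-1|\le R^{-c}$ w.o.p. We condition on such a value of $\hat\alpha$ and on which $U^i$ lie below and above it. The $M-1$ other pairs are then independent, with laws conditioned on $U<\hat\alpha$ or on $U>\hat\alpha$. For a fresh sample define
$$
H_0(u)=\Pr(U<\hat\alpha\mid u)\ \le\ H_1(u)=E[\min(1,e^{W-\tau})\mid u].
$$
For bounded $g$ it follows that
$$
\frac1{M_c}\sum_i\hat w^ig(u^i)=(g,\Lambda)+\zeta(g)+O(\|g\|_\infty/M_c),\qquad\Lambda=\frac{c_1H_1+c_0H_0}{\alpha}\,q,\tag{9}
$$
where $c_1=\frac{1-\alpha}{1-\hat\alpha}=1+o(1)$ and $c_0=\frac{M_c-1}{M\hat\alpha}-c_1=o(1)$.

The term $\zeta(g)$ is a sum of conditionally independent centred variables, each bounded by $2\|g\|_\infty/M_c$. Their total variance is at most $(1,\Lambda)\|g\|_\infty^2/M_c$. If $(1,\Lambda)\le C$, Bernstein's inequality gives
$$
|\zeta(g)|\le\|g\|_\infty M_c^{-1/2}\log R\quad\text{w.o.p.}\tag{10}
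$$

Let $\mathcal E$ be a standard exponential variable, and put $\psi_0(x)=\bar\Phi((\tau+x)/\sigma)$ and $\psi_1(x)=E\psi_0(x-\mathcal E)$. We have $\{W>\tau\}\subset\{U<\hat\alpha\}\subset\{W\ge\tau\}$ and $\min(1,e^x)=\Pr(x+\mathcal E>0)$. Therefore, for $j=0,1$,
$$
w_-(u)\le W-\sigma Z\le w_+(u)\quad\Longrightarrow\quad\psi_j(-w_-)\le H_j\le\psi_j(-w_+).\tag{11}
$$

The next lemma shows that wide proposals contract quickly, down to the scale $\beta^{-1/2}$.

**Lemma 3.** *Let $q$ be the prior, with $s=\sqrt R$, or let $q$ be $(B,s)$-balanced with $\beta^{-1/2}\le s\le R^{1/2-c}$. There is a constant $B'$ such that, w.o.p., the next proposal is $(B',s')$-balanced for some $s'$ with*
$$
\beta^{-1/2}\le s'\le\max(\alpha^{1/(2d)}s,\ \beta^{-1/2}).
$$

**Proof.** In both cases $q\le Cs^{-d}$ everywhere and $q\ge cs^{-d}$ on $|u|\le cs$. By (6)–(8), we may take $w_-=-1-C|u|^2$ and $w_+=1-c|u|^2$ in (11).

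Define $r>0$ by $\psi_0(r^2)=\psi_0(0)/e$. With $y=\tau/\sigma$, this means
$$
\int_y^{y+r^2/\sigma}\kappa(x)\,dx=1.\tag{12}
$$
From $\hat\alpha=(H_0,q)\le\psi_0(-1)$ we get $y\le2z$. Then (12) gives $r^2\ge\sigma/(2z+2)\ge c/\beta$. Also $r^2\ge-\tau$, because $\psi_0(r^2)<1/2$.

Since $\psi_0$ is decreasing and log-concave, $\psi_0(x)\le\psi_0(0)e^{1-x/r^2}$ for every real $x$. Hence (11) yields
$$
c\,\psi_0(0)\mathbf 1\{|u|\le cr\}\le H_0\le H_1\le C\psi_0(0)e^{-c|u|^2/r^2}.
$$
Integrating against $q$ gives $\alpha\asymp(H_1,q)\asymp\psi_0(0)\min(1,r/s)^d$.

If $\psi_0(0)\ge\sqrt\alpha$, it follows that $r\le C\alpha^{1/(2d)}s$. Otherwise $y\ge z/2$, and (12) gives $r^2\le C/\beta$. So $r$ lies, up to constants, in the range claimed for $s'$. In particular $r\le Cs$, and therefore
$$
(1,\Lambda)\asymp1,\qquad\Lambda(u)\le Cr^{-d}e^{-c|u|^2/r^2}.
$$
The normalised $\Lambda$ has second moment $O(r^2)$. Its one-dimensional marginals have densities at most $C/r$, so its covariance is at least $cr^2I$.

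It remains to pass to the empirical moments. W.o.p. all $|Z^i|\le\log R$. Since $\sigma\le Czr^2$ and $-\tau\le r^2$, every sample with $|u^i|>r\log R$ then has $\hat w^i\le e^{-\log^2R}$, and these samples are negligible. Apply (9) and (10) to the entries of $(1,u/r,uu^\top/r^2)\mathbf 1\{|u|\le r\log R\}$. In units of $r$, the empirical mean and covariance differ by $o(1)$ from those of the normalised $\Lambda$. $\square$

At and below that scale, clipping acts like raising the noise-free weight $e^w$ to the power $\beta$.

**Lemma 4.** *Let $q$ be $(B,s)$-balanced with $1\le s\le\beta^{-1/2}$. Let $\tilde q$ be the Gaussian law with parameters*
$$
\tilde P=(1-\beta)P+\beta I,\qquad\tilde b=(1-\beta)b.
$$
*W.o.p., the parameters $P',b'$ of the next proposal satisfy*
$$
\big(s^2(P'-\tilde P),\ s(b'-\tilde b)\big)=\zeta+o(\beta s^2).
$$
*Under the conditioning above, $\zeta$ is a sum of independent centred terms whose individual sizes and total variance are at most $(\log R)^C/M_c$. Moreover, for each $f$ with $|f|\le1$, the output satisfies $(f,\mu^M)=(f,\tilde q)+o(1)$ w.o.p.*

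**Proof.** By (8), we may take $w_\pm=w\pm o(1+|u|^2)$ in (11). On the support of $q$ we have $w_+\le C\log^2R$ and $|w_\pm|\le C(1+|u|^2)\le\sigma\log^2R$. Integrating (11) gives
$$
\tfrac12\psi_0(Cs^2)\le\hat\alpha\le\psi_0(-C\log^2R).
$$
Since $s^2/\sigma\le C/z$, this forces $\tau/\sigma=(1+o(1))z$. As $\kappa$ is 1-Lipschitz,
$$
-\psi_0'(x)/\psi_0(x)=\beta+o(\beta)+O(|x|/\sigma^2).
$$

The same estimate holds for $\psi_1$ when $|x|\le\sigma\log^2R$. Indeed, $(\psi_1'/\psi_1)(x)$ is the mean of $(\psi_0'/\psi_0)(x-\mathcal E)$ when the law of $\mathcal E$ is reweighted by $\psi_0(x-\mathcal E)/\psi_0(x)$. This factor lies in $[1,e^{\mathcal E/2}]$, so the two logarithmic derivatives differ by $O(\sigma^{-2})$.

Integrate these estimates, and use (11) together with $s^4/\sigma^2\le C\beta s^2/z^2$. For $j=0,1$ we get
$$
\log\frac{H_j(u)}{\psi_j(0)}=\beta w(u)+o(\beta s^2)(1+|u/s|^4).
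$$
Both $H_j/\psi_j(0)$ and $e^{\beta w}$ are at most $2$, because $w_+\le C\log^2R$. Hence their difference is also $o(\beta s^2)(1+|u/s|^4)$.

Now $(e^{\beta w},q)\asymp1$ and $(H_0,q)=\hat\alpha$, so $\psi_1(0)\asymp\psi_0(0)\asymp\alpha$. Up to the negligible truncation, $qe^{\beta w}$ is proportional to $\tilde q$. Therefore
$$
(1,\Lambda)\asymp1,\qquad\int(1+|u/s|^2)\left|\frac{\Lambda}{(1,\Lambda)}-\tilde q\right|du=o(\beta s^2).\tag{13}
$$
Together with (9) and (10), this proves the claim about $f$.

Let $g=(1,u/s,uu^\top/s^2)$. The pair $(s^2P',sb')$ is a smooth function of the left side of (9). Its first two derivatives are bounded near $(g,\Lambda)$, because $\tilde q$ is $(2B+1,s)$-balanced. By (13), its value at $(g,\Lambda)$ is $(s^2\tilde P,s\tilde b)+o(\beta s^2)$. Let $\zeta$ be its differential at that point, applied to $\zeta(g)$. By (10), the remaining error is w.o.p. at most $(\log R)^C/M_c=o(\beta)$. $\square$

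### 4.5. Asymptotic convergence and exact approximation

Define the probability measures
$$
\gamma_k(d\theta)\propto p_0(\theta)\exp\{p_k\,E\log\ell^N(\theta)\}\,d\theta,\qquad p_k=1-(1-\beta)^k,\quad k\ge1.
$$

**Theorem 2.** *Let Assumptions 1–3 hold. There are a constant $C$ and a sequence $\varepsilon_R\to0$ with the following property. For every deterministic sequence $f=f_R$ with $|f|\le1$, with probability $1-O(1/R)$,*
$$
\|q_k-\gamma_k\|_{TV}+|(f,\mu_k^M)-(f,\gamma_k)|\le\frac C{\sqrt k}+\varepsilon_R\qquad\text{for all }1\le k\le K.
$$
*Moreover, $\|\gamma_k-\mathcal N(\theta_N,(p_kRJ)^{-1})\|_{TV}\le\varepsilon_R$ for all $k\ge1$, where $\theta_N$ satisfies (5).*

**Proof.** We start with the last claim. Use the variable $x=\sqrt{p_k}\,u$, and note that $p_kR\ge\beta R\to\infty$. By (6) and Theorem 1(i), a constant multiple of the density of $\gamma_k$ is bounded by $Ce^{-c|x|^2}$ and converges to $e^{-|x|^2/2}$ on compact sets, uniformly in $k$. This gives convergence in total variation.

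Choose a constant integer $k_0$ with $\alpha^{k_0/(2d)}\sqrt R\le1$. The theorem is trivial for $k<k_0$ if $C$ is large. Apply Lemma 3 $k_0$ times and note that $p_{k_0}\asymp\beta$. There is then a constant $B\ge1$ such that $q_{k_0}$ is $(B,p_{k_0}^{-1/2})$-balanced w.o.p.

Stop the run at the first $k\ge k_0$ for which $q_k$ is not $(2B,p_k^{-1/2})$-balanced. Before that time Lemma 4 applies with $s=p_k^{-1/2}$. Denote its noise term by $(\zeta_k,\zeta_k')$. Set this term to zero after stopping, and whenever $|\hat\alpha/\alpha-1|>R^{-c}$.

Put $\lambda=1-\beta$, so that $p_{k+1}=\lambda p_k+\beta$. W.o.p., for all $k_0\le k\le K$ up to and including the stopping time,
$$
\begin{aligned}
P_k-p_kI&=\lambda^{k-k_0}(P_{k_0}-p_{k_0}I)+\sum_{j=k_0}^{k-1}\lambda^{k-1-j}\big(p_j\zeta_j+o(\beta)\big),\\
b_k&=\lambda^{k-k_0}b_{k_0}+\sum_{j=k_0}^{k-1}\lambda^{k-1-j}\big(p_j^{1/2}\zeta_j'+o(\beta p_j^{-1/2})\big).
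\end{aligned}
$$
Divide the first line by $p_k$ and the second by $p_k^{1/2}$. There are three kinds of terms to bound.

*Remainders.* We have $\sum_j\beta\lambda^{k-1-j}\le p_k$. Since $p_j\asymp\min(1,j\beta)$, we also have $\sum_j\beta\lambda^{k-1-j}p_j^{-1/2}\le Cp_k^{1/2}$. So the remainders contribute $o(1)$, uniformly in $k$.

*Noise.* Fix $k$. In each iteration, reveal first the conditioning variables of Section 4.4 and then the samples one at a time. The noise sums are then martingales. Since $p_j\le p_k$, their increments are at most $(\log R)^C/M_c$, and their predictable variation is at most $(\log R)^C/(\beta M_c)\le R^{-\epsilon/2}$. Freedman's martingale form of Bernstein's inequality, with a union bound over $k$, shows that they are all $O(R^{-c})$ w.o.p.

*Initial terms.* Put $a_k=\lambda^{k-k_0}p_{k_0}/p_k=(\lambda^{-k_0}-1)/(\lambda^{-k}-1)$. Convexity of $k\mapsto\lambda^{-k}$ gives $a_k\le k_0/k$.

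Altogether, w.o.p.,
$$
\frac{P_k}{p_k}=a_k\frac{P_{k_0}}{p_{k_0}}+(1-a_k)I+o(1),\qquad\frac{|b_k|}{\sqrt{p_k}}\le B\sqrt{a_k}+o(1).
$$
These bounds make $q_k$ $(2B,p_k^{-1/2})$-balanced, so the run is not stopped by time $K$. They also place $q_k$ within $C/\sqrt k+o(1)$ of $\mathcal N(0,p_k^{-1}I)$ in total variation, in the coordinate $u$. The same holds for the law $\tilde q_k$ of Lemma 4, because $\beta(1/p_k-1)\le1/k$. The last claim of Lemma 4 completes the proof. $\square$

**Corollary 2.** *Under Assumptions 1–3, $\mu_K^M$ is asymptotically exact if*
$$
\frac N{\sqrt R}\to\infty\qquad\text{and}\qquad K\sqrt{\frac{N\log R}R}\to\infty.\tag{14}
$$
*If $K\to\infty$ and $\liminf_R|\nabla v(\theta_*)|>0$, both conditions are also necessary.*

**Proof.** In both parts $K\to\infty$. By Theorem 2, exactness is then equivalent to $\|\gamma_K-\mu_{\mathbf y}\|_{TV}\to0$. The first paragraph of the proof of Theorem 2, applied to $\log\ell$, shows that $\mu_{\mathbf y}$ is within $o(1)$ of $\mathcal N(\hat\theta,(RJ)^{-1})$. Exactness therefore holds if and only if $\sqrt R\,|\theta_N-\hat\theta|\to0$ and $p_K\to1$. Now use (5) and $\beta\asymp\sqrt{N\log R/R}$. $\square$

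The obstruction is a bias on the logarithmic scale, so Richardson extrapolation removes its leading term.

**Corollary 3.** *Let Assumptions 1–3 hold, and replace $\ell^N$ in the algorithm by the biased estimate $(\ell^{2N})^2/\ell^N$, computed from two independent filters. Then $\mu_K^M$ is asymptotically exact if $N\ge R^{1/4+\epsilon}$ and the second condition in (14) holds.*

**Proof.** Apply Theorem 1 to both filters. The new estimate satisfies (ii) with mean function $\log\ell+O(RN^{-2+\delta})$ and variance function $3Rv/N+O(RN^{-2+\delta})$, and the error bounds extend to derivatives. The arguments of Section 4.4 and Theorem 2 apply with $\beta/\sqrt3$ in place of $\beta$. Equation (5) becomes $|\theta_N-\hat\theta|=O(N^{-2+\delta})$, which is $o(R^{-1/2})$ for small $\delta$. $\square$

**Remark 2.** By Lemma 4 with $s=1$, a single clipped step from a proposal on the posterior scale returns that proposal, up to $o(1)$. In this regime the importance correction is achieved only cumulatively, over about $1/\beta$ iterations. This is consistent with [6], where $M\to\infty$ with $R$ fixed.

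**Remark 3.** Take $M_c\approx R^\epsilon\sqrt{R/N}$, $M\approx R^\epsilon M_c$ and $K\approx\sqrt{R/N}$. The total cost $RNMK$ is then $O(R^{2+2\epsilon})$ for every $N$ with $\sqrt R\ll N\le R^{1-\epsilon}$. Up to the factor $R^{2\epsilon}$, this is the order $R^2$ of particle Metropolis–Hastings with $N\propto R$. The gain is a much smaller filter and no need to tune its variance. We do not claim a lower total cost.

## 5. An example

Let the states be independent and uniform on $\{-1,1\}$, and let $y_n\in\{0,1\}$ equal $1$ with probability $\theta(1+x_n/2)$. Take the uniform prior on $[1/4,3/5]$ and data whose fraction $\varphi$ of ones tends to $1/2$. Assumptions 1 and 2 hold, with $\theta_*=1/2$ and $J=4$. Since $h_n$ is proportional to $G_n$,
$$
v(\theta)=\frac\varphi4+\frac{(1-\varphi)\theta^2}{4(1-\theta)^2},\qquad v(\theta_*)\to\frac14,\qquad v'(\theta_*)\to1.
$$

Choose $M=R$ and $M_c=\lfloor\sqrt M\rfloor$, so that $\beta\sim2\sqrt{N\log R/R}$. After $t/\beta$ iterations, the limiting Gaussian law of the output has $(1-e^{-t})^{-1}$ times the posterior variance. Its centre lies $(1+o(1))/(8N)$ below the maximum likelihood estimate, which is about $\sqrt R/(4N)$ posterior standard deviations.

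Suppose that $\beta K\to\infty$. With $N=R^{0.6}$ the output is asymptotically exact. With $N=\sqrt R$ it is displaced by a quarter of a standard deviation. With $N=R^{0.4}$ it has the correct width, but almost all its mass lies on a set of vanishing posterior probability. In all three cases at least $M_c$ weights are equal to the maximum, so a large effective sample size does not certify accuracy.

## 6. Conclusion

We have identified what NPMC computes when the likelihood estimates are too noisy for ordinary importance sampling. Clipping converts the noise into tempering, and the iterations anneal towards the posterior defined by $E\log\ell^N$. This recovers the true posterior with $N\gg\sqrt R$ particles, or with $N\ge R^{1/4+\epsilon}$ after extrapolation. The analysis requires strong mixing, a fixed parameter dimension and $N\ge R^\epsilon$. It does not cover a fixed number of particles.
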